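# A sharp lower bound for multivariate Vandermonde matrices with normalized node separation at least of order $d/\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the Vandermonde matrix with frequencies $\{0,\dots,N-1\}^d$, $d\ge2$, and nodes on the torus whose separation in the maximum norm is $q$. We prove that
$$\sigma_{\min}(A)\ge\big((N+1)(1-1/k)\big)^{d/2}$$
for every integer $k$ with $C_0d/\log d\le k\le q(N+1)$, where $C_0$ is an absolute constant. Equality holds exactly for translates of the equispaced grid of width $k/(N+1)$. In this range, the best multivariate constant is therefore the $d$-th power of the univariate one, although no Beurling–Selberg minorant of the cube has a large enough integral to show this. Under the condition $qN\ge\beta d$ with fixed $\beta>0$, the best lower bound for $N^{-d/2}\sigma_{\min}(A)$ tends to $\mathrm e^{-1/(2\beta)}$ as $d\to\infty$.

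## 1 Introduction

The smallest singular value of a Vandermonde matrix measures how much noise is amplified when the coefficients of an exponential sum are computed from samples. It enters the analysis of Prony-type methods, subspace methods and scattered data interpolation [7, 9, 11].

For separated nodes in one variable, Selberg's minorant of an interval gives a lower bound that equispaced nodes attain [1, 4, 11]. In several variables this argument fails, because a product of minorants need not be a minorant. Kunis, Nagel and Strotmann [8] and Li [10] gave lower bounds when the normalized separation grows logarithmically or linearly with the dimension. In [8], these bounds are compared with the equispaced grid, which leaves open whether some other node set is worse. The recent papers [3, 5] concern clustered nodes and radial weights. To our knowledge, no exact constant was known for $d\ge2$.

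We show that no node set with separation at least $k/(N+1)$ does worse than the value for the grid of that width, provided that the integer $k$ is at least $C_0d/\log d$, see Theorem 3.8. For large $d$, this includes every linear scaling, see Corollary 4.1. We do not make $C_0$ explicit, and we do not reach logarithmic separation. The proof corrects the product of univariate minorants and compares each correction term with a nonnegative one. Proposition 4.3 shows that a single minorant of the cube cannot replace this step. Table 2.1 lists the new bound together with earlier ones.

## 2 Preliminaries and previous results

We write $e(t)=\mathrm e^{2\pi\mathrm it}$ and $\mathbb T=\mathbb R/\mathbb Z$. A node set $\Omega=\{t_1,\dots,t_M\}\subset\mathbb T^d$, $M\ge2$, has the separation
$$q=\min_{j\ne\ell}\ \min_{n\in\mathbb Z^d}\|t_j-t_\ell+n\|_\infty .$$
Its Vandermonde matrix and the smallest singular value are
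$$A=\big(e(\nu\cdot t_j)\big)_{j=1,\dots,M;\ \nu\in\{0,\dots,N-1\}^d},\qquad \sigma_{\min}(A)=\min_{a\in\mathbb C^M,\ \|a\|_2=1}\|A^\top a\|_2 .$$

**Theorem 2.1** ([1, 4, 11] and [8, Thm. 2.1]).

1. If $d=1$, then $\sigma_{\min}^2(A)\ge N+1-1/q$.
2. If $qN>1$, then $\sigma_{\max}^2(A)\le(N+1/q)^d$.
3. If $\Omega$ is a translate of $\frac1L\{0,\dots,L-1\}^d$ and $L\le N$, then $\sigma_{\min}^2(A)=(L\lfloor N/L\rfloor)^d$.

| Result | Assumption | Lower bound for $\sigma_{\min}(A)$ |
|---|---|---|
| [7, Cor. 2.5] | $q(N-1)>3+2\log d$ | positive |
| [8, Thm. 3.5] | $q(N-1)\ge4.5+2.6\log d$ | $5.6^{-d}(1+\log d)^{-d/4}(N-1)^{d/2}$ |
| [8, Thm. 4.2] | $qN>4d$, $N$ even | $0.9\,N^{d/2}$, but see Remark 4.2 |
| [10, Thm. 2.3] | $q(N-1)\ge\beta d$, $\beta\ge1/\log2$, $N$ odd | $(2-\mathrm e^{1/\beta})^{1/2}N^{d/2}$ |
| Theorem 3.8 | $q(N+1)\ge k\ge C_0d/\log d$, $k\in\mathbb N$ | $(1-1/k)^{d/2}(N+1)^{d/2}$ |

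*Table 2.1: Lower bounds for $d\ge2$. The last one is attained if $k$ divides $N+1$.*

The proof takes place in Euclidean space. We call a finite subset of $\mathbb R^n$ *separated* if its points have mutual distance at least $1$ in the maximum norm. A *separated measure* is a sum $\mu=\sum_{x\in X}a_x\delta_x$ over a separated set $X$, with $a_x\in\mathbb C$. A *pair measure* is a difference of two separated measures. The symbols $|\cdot|$ and $\operatorname{dist}$ refer to the Euclidean norm, and $\mathbf e_i$ is the $i$-th unit vector.

The letters $C,c$ denote positive absolute constants that may change from line to line. In Section 3, the integer $k$ exceeds a sufficiently large absolute constant. We center all Fourier transforms at $k/2$:
$$\widehat\mu(\xi)=\sum_xa_x\,e\big((\xi-\tfrac k2\mathbf 1)\cdot x\big),\qquad \check W(t)=\int_{\mathbb R}W(\xi)\,e\big((\xi-\tfrac k2)t\big)\,\mathrm d\xi .$$
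For $\mu'=\sum_yb_y\delta_y$ and integrable $W_l$, this gives
$$\int_{\mathbb R^n}\widehat\mu\,\overline{\widehat{\mu'}}\,\prod_lW_l(\xi_l)\,\mathrm d\xi=\sum_{x,y}a_x\overline{b_y}\prod_l\check W_l(x_l-y_l).\tag{2.1}$$

If $f(\xi)=\int_{\mathbb R} e(\xi t)\,\mathrm d\lambda(t)$ for a complex measure $\lambda$, then $\|f\|_{\mathcal M}$ denotes the total variation of $\lambda$. This norm is submultiplicative. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|f\|_{\mathcal M}\le C\big(\|f\|_{L^2}+\|f'\|_{L^2}\big).\tag{2.2}$$
Finally, we set $\omega(t)=\min\{1,k^2t^2\}$.

## 3 Main result via a corrected product of minorants

We use the following variant $m$ of Selberg's minorant. For $k=3$, it is the function that Diederichs [4] introduced to treat pairs of close nodes. The function $kp$ is Vaaler's approximation [13] of the indicator function of $[0,k]$.

**Definition 3.1.** With removable singularities filled in, let
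$$B(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\,\frac{k^2}{\xi^2(k-\xi)^2},\qquad m(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\Big(\sum_{n=1}^{k-1}\frac1{(\xi-n)^2}+\frac{k-1}{\xi(k-\xi)}\Big).$$
Set $p=(m+B/2)/k$ and $p_z=p+z(p-B/2)$ for $z\in\mathbb C$, so that
$$p_{z_*}=\frac m{k-1}\qquad\text{for}\qquad z_*=\frac1{k-1}.$$
For $s\ge0$, define
$$\vartheta(s)=-\frac{m(-s)}{B(-s)}=\frac{s^2(s+k)^2}{k^2}\Big(\frac{k-1}{s(s+k)}-\sum_{n=1}^{k-1}\frac1{(s+n)^2}\Big).\tag{3.1}$$
With $\Delta(\xi)=\min\{|\xi|,|\xi-k|\}$ and $\Theta=\vartheta\circ\Delta$, the correction and the corrected weight are
$$r=B\,\Theta,\qquad w=m+r .$$

The first lemma shows that $w$ is nonnegative and lies below the indicator function of $(0,k)$. It also writes $r$ in terms of factors $\sin\pi\xi$, which will produce differences of measures.

**Lemma 3.2.**

1. We have $p\ge0$ and $r\ge0$. The function $w$ is continuous and $0\le w\le\mathbb 1_{(0,k)}$.
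2. There are bounded functions $g_0,g_1$ vanishing outside $[0,1)$ with the following property. If $\tilde g_j(\xi)=\int g_j(x)e(\xi x)\,\mathrm dx$ and
$$r_0(\xi)=|\sin\pi\xi|\,|\tilde g_0(\xi)|^2,\qquad r_1(\xi)=\sin^2(\pi\xi)\,|\tilde g_1(\xi)|^2,$$
then $r_0+r_1\le Cr$ and $r=\beta_0r_0+\beta_1r_1$, where $\|\beta_0\|_{\mathcal M},\|\beta_1\|_{\mathcal M}\le C$. Moreover, $\|\Theta\|_{\mathcal M}\le C$.
3. We have $\sin^2(\pi\xi)\,p(\xi)\le Ck\,r(\xi)$ for all $\xi\in\mathbb R$.

*Proof.* We begin with $\vartheta$. The bound $(s+n)^{-2}\le(s+n-\frac12)^{-1}-(s+n+\frac12)^{-1}$ telescopes in (3.1) and gives
$$\vartheta(s)\ge\frac{(k-1)(2k-1)}{4k^2}\,\frac s{s+1/2}\ge\frac18\min\{1,s\}.\tag{3.2}$$
Formula (3.1) also shows that $\vartheta(s)/s$ and its derivative are bounded on $[0,1]$, uniformly in $k$.

Let $\{t\}$ be the fractional part of $t$. The error formula of the trapezoidal rule for $t\mapsto(s+t)^{-2}$ yields
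$$\vartheta(s)=\frac12-\frac3{k^2}\int_0^k\{t\}(1-\{t\})\,\frac{s^2(s+k)^2}{(s+t)^4}\,\mathrm dt\le\frac12,\qquad s>0 .\tag{3.3}$$
For $1\le s\le k$, the subtracted term is at most $1/s$. For $s\ge k$, the quotient in the integral is $1+O(k/s)$. Its logarithmic derivative in $s$ always has modulus at most $4/s$. With $\vartheta_\infty=\frac12-\frac1{2k}$, we conclude that
$$|\vartheta(s)-\vartheta_\infty|+|\vartheta'(s)|\le\frac C{1+s},\qquad s\ge0.\tag{3.4}$$

For the first claim, (3.2) gives $r\ge0$. Outside $(0,k)$, symmetry about $k/2$ gives $m=-B\Theta$. There $w=0$ and $kp=B(\frac12-\Theta)\ge0$. Inside $(0,k)$, we have $0\le m\le w\le kp$. The expansion $\pi^2/\sin^2\pi\xi=\sum_{n\in\mathbb Z}(\xi-n)^{-2}$ gives
$$1-kp(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\big(\gamma(\xi)+\gamma(k-\xi)\big),\qquad\gamma(s)=\frac1{2s^2}+\sum_{n\ge1}\frac1{(s+n)^2}-\frac1s .$$
Here $\gamma\ge0$, because the trapezoidal rule overestimates the integral of a convex function.

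For the second claim, take $g_0(x)=1-e(-kx)$ and $g_1(x)=\mathrm e^{-2\pi x}g_0(x)$ on $[0,1)$. Integration gives
$$|\tilde g_0|^2=B,\qquad|\tilde g_1(\xi)|^2=\frac{k^2\,|1-\mathrm e^{-2\pi}e(\xi)|^2}{4\pi^2(1+\xi^2)(1+(\xi-k)^2)} .$$
Thus $r_0+r_1\le C\min\{1,\Delta\}B\le Cr$ by (3.2).

Let $\zeta$ equal $1$ where $\Delta\le\frac14$, equal $0$ where $\Delta\ge\frac12$, and be linear in $\Delta$ in between. Then $\zeta r=\beta_0r_0$ and $(1-\zeta)r=\beta_1r_1$ for
$$\beta_0=\frac{\zeta\,\vartheta(\Delta)}{\sin\pi\Delta},\qquad\beta_1=\Big[(1-\zeta)\,\Theta\,\big(1+\xi^{-2}\big)\big(1+(\xi-k)^{-2}\big)\Big]\,\frac4{|1-\mathrm e^{-2\pi}e(\xi)|^2}.$$
The function $\beta_0$ is Lipschitz, uniformly in $k$, and is supported on two intervals of length $1$. By (3.4), both $\Theta$ and the square bracket differ from $\vartheta_\infty$ by a function which, together with its derivative, is $O(1/(1+\Delta))$. Hence (2.2) bounds the norms of these three functions. The last factor of $\beta_1$ does not depend on $k$ and has an absolutely convergent Fourier series.

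For the third claim, outside $[0,k]$ we use $p\le B$ and $\sin^2\pi\xi\le C\Theta$. On $[0,k]$, we have $p\le1/k$ and $|\tilde g_1|^2\ge c/k^2$, so $\sin^2(\pi\xi)p\le Ckr_1\le Ckr$. ∎

Next we estimate the kernels $\phi_z=\check p_z$ and $\upsilon=\check B/2$.

**Lemma 3.3.** The functions $\phi_z$ and $\upsilon$ are even and twice continuously differentiable. They equal $1$ at $0$ and vanish for $|t|\ge1$. For $|z|\le1$ and $j=0,1,2$,
$$|\upsilon^{(j)}(t)|\le Ck^j(1-|t|)_+,\qquad|\phi_z^{(j)}(t)|\le Ck^j(1-|t|)_+\Big(\frac1{1+k|t|}+|z|\Big),\tag{3.5}$$
$$|\phi_z(t)|\le1-\big(\tfrac12-C|z|\big)\,\omega(t).\tag{3.6}$$
Moreover, $\phi_0$ is real and
$$|\phi_0(t)|\le\frac Ck(1-|t|)^2\quad\text{for }\tfrac14\le|t|\le1,\qquad\phi_0(t)\ge\mathrm e^{-Ck^2t^2}\quad\text{for }|t|\le\tfrac1{2k}.\tag{3.7}$$

*Proof.* Let $K(\xi)=\sin^2(\pi\xi)/(\pi\xi)^2$, whose ordinary Fourier transform is $(1-|t|)_+$. We have
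$$B(\xi)=|\tilde g_0(\xi)|^2=K(\xi)+K(\xi-k)+\frac{2\sin^2\pi\xi}{\pi^2\,\xi(k-\xi)} .$$
So $\upsilon$ is computed from the autocorrelation of $g_0$, and $p$ is a linear combination of $B$ and integer translates of $K$. The kernels vanish for $|t|\ge1$. For $|t|\le1$, we obtain
$$\upsilon(t)=(1-|t|)\cos\pi kt+\frac{\sin\pi k|t|}{\pi k},\qquad\phi_0(t)=\frac{\sin\pi kt}{\pi kt}\,J(|t|),$$
where $J(t)=\pi t(1-t)\cot\pi t+t$.

The function $J$ is smooth on $[0,1]$, with $J(t)=1-O(t^2)$ and $J(t)+J(1-t)=1$. Since $0\le\pi t\cot\pi t\le1$ on $[0,\frac12]$, also $0\le J\le1$. Furthermore, $\upsilon'(t)=-\pi k(1-|t|)\sin\pi kt$, and $|\sin\pi kt|\le\pi k(1-|t|)$ because $k$ is an integer. These facts and the Leibniz rule give the smoothness, (3.5) and (3.7).

Finally, $|\sin(\pi kt)/(\pi kt)|\le1-\omega(t)/2$, and Taylor's formula gives $|\phi_0-\upsilon|\le C\omega$. Since $\phi_z=\phi_0+z(\phi_0-\upsilon)$, we get (3.6). ∎

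Sums over separated sets are bounded by a fractional covering argument of the kind used by Shannon [12].

**Lemma 3.4.** Let $G\colon\mathbb R\to[0,1]$ be even, nonincreasing on $[0,\infty)$ and zero on $[1,\infty)$. Assume that $G(t)+G(1-t)\le1$ for $0\le t\le1$. For every separated set $Y\subset\mathbb R^n$ and all $\varepsilon_l\ge0$,
$$\sum_{y\in Y}\prod_{l=1}^n\big(G(y_l)+\varepsilon_l\mathbb 1_{(-2,2)}(y_l)\big)\le\prod_{l=1}^n(1+4\varepsilon_l).$$

*Proof.* Call a subset of $\mathbb R$ short if any two of its points have distance less than $1$. A product of short sets contains at most one point of $Y$. For $0<\lambda<1$, the set
$$E_\lambda=\{t\ge0:G(t)>\lambda\}\cup\{t<0:G(t)>1-\lambda\}$$
is short by the assumptions on $G$, and $G=\int_0^1\mathbb 1_{E_\lambda}\,\mathrm d\lambda$. The interval $(-2,2)$ is a union of four short sets. Expanding the product proves the claim. ∎

For a pair measure $u$ on $\mathbb R^n$, we set
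$$\|u\|_*^2=\int_{\mathbb R^n}|\widehat u(\xi)|^2\prod_{l=1}^np(\xi_l)\,\mathrm d\xi .$$
This quantity is small when the two parts of $u$ nearly cancel. The next lemma shows that it nevertheless controls the integrals against the weights $p_z$, which need not be positive. The pairing of close nodes in the first part follows [4, 6].

**Lemma 3.5.**

1. If $u=\sum_{x\in X}a_x\delta_x-\sum_{y\in Y}b_y\delta_y$ with separated sets $X,Y\subset\mathbb R^n$, then
$$\|u\|_*^2\ge\frac15\sum_{x\in X}|a_x|^2\,\omega\big(\operatorname{dist}(x,Y)\big).$$
2. There is an absolute constant $z_0>0$ such that, for all pair measures $u,v$ on $\mathbb R^n$, all $T\subset\{1,\dots,n\}$ and all complex $|z|\le z_0$,
$$\Big|\int_{\mathbb R^n}\widehat u\,\overline{\widehat v}\,\prod_{l\in T}B(\xi_l)\prod_{l\notin T}p_z(\xi_l)\,\mathrm d\xi\Big|\le C^{|T|+1}\mathrm e^{Cn/k}\,\|u\|_*\|v\|_* .$$

*Proof.* **The lower bound.** Let $\Phi(t)=\prod_l\phi_0(t_l)$. Define $G(t)=1-\omega(t)/4$ for $|t|\le\frac14$, $G(t)=\omega(1-|t|)/4$ for $\frac14<|t|\le1$, and $G(t)=0$ otherwise. This function satisfies the assumptions of Lemma 3.4. By (3.6) and (3.7), $|\phi_0|\le(1-\omega/4)G$ for large $k$. Also
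$$\prod_l\big(1-\tfrac14\omega(t_l)\big)\le\mathrm e^{-\omega(|t|)/4}\le1-\tfrac15\omega(|t|).$$
Write $\rho_x=\operatorname{dist}(x,Y)$ and $\rho'_y=\operatorname{dist}(y,X)$. Lemma 3.4 gives $\sum_y|\Phi(x-y)|\le1-\omega(\rho_x)/5$, and the analogous bound holds for the sum over $x$. Expanding $\|u\|_*^2$ by (2.1), we find
$$\|u\|_*^2\ge\frac15\sum_x|a_x|^2\omega(\rho_x)+\frac15\sum_y|b_y|^2\omega(\rho'_y)+\sum_{x,y}|\Phi(x-y)|\,\big|a_x-\operatorname{sgn}(\Phi(x-y))\,b_y\big|^2.\tag{3.8}$$
This contains the first claim.

**Reduction to atoms.** Call $x\in X$ and $y\in Y$ partners if $|x-y|\le1/(2k)$. Each point has at most one partner. Partners satisfy $\rho_x=|x-y|$ and, by (3.7), $\Phi(x-y)\ge c$. We decompose
$$u=\sum_{x\text{ single}}a_x\delta_x+\Big(\sum_{\text{partners}}(a_x-b_y)\delta_y-\sum_{y\text{ single}}b_y\delta_y\Big)+\sum_{\text{partners}}a_x(\delta_x-\delta_y).$$
An *atom at $x$* is either $\delta_x$ or a dipole $(\delta_{x+h}-\delta_x)/(k|h|)$ with $0<k|h|\le\frac12$. Each of the three parts is a linear combination of atoms, one at each point of a separated set. By (3.8), its coefficient vector has Euclidean norm at most $C\|u\|_*$. We decompose $v$ in the same way.

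By (2.1), the relevant kernel is $2^{|T|}\prod_lf_l(t_l)$, where $f_l=\upsilon$ for $l\in T$ and $f_l=\phi_z$ otherwise. It suffices to bound the operator norm of the matrix obtained by pairing two such families of atoms through $\prod_lf_l$.

**A single matrix entry.** Fix atoms at $x$ and $y$ with displacements $h$ and $h'$, and let $t=x-y$. Put $R=1/(k|h|)$ and $R'=1/(k|h'|)$. For a point mass, use displacement $0$ and radius $2$. Thus $R,R'\ge2$, and the numbers
$$\eta_l=kR|h_l|+kR'|h_l'|\qquad\text{satisfy}\qquad\sum_l\eta_l^2\le4 .$$

Let $F_l(\sigma,\tau)$ be the polynomial of degree at most one in each variable that equals $f_l(t_l+\sigma h_l-\tau h_l')$ for $\sigma,\tau\in\{0,1\}$. Set $F=\prod_lF_l$. For two dipoles, the matrix entry is
$$RR'\big(F(1,1)-F(1,0)-F(0,1)+F(0,0)\big).$$
In the other cases it is $R(F(1,0)-F(0,0))$, $R'(F(0,1)-F(0,0))$ or $F(0,0)$. By the Schwarz lemma, its modulus is at most $4\max|F|$, with the maximum taken over complex $|\sigma|\le R$, $|\tau|\le R'$.

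On this bidisc, Taylor's formula gives
$$|F_l|\le|f_l(t_l)|+\frac{\eta_l}k|f_l'(t_l)|+\frac{\eta_l^2}{k^2}\max_{|s-t_l|\le1/k}|f_l''(s)| .\tag{3.9}$$
For $l\in T$, this is at most $C\,\mathbb 1_{(-2,2)}(t_l)$.

Now let $l\notin T$. Since $\phi_z'(0)=0$, (3.5) gives $|\phi_z'|\le Ck\sqrt\omega$. For small $z_0$, (3.6) and (3.9) therefore imply
$$|F_l|\le1-\tfrac14\omega(t_l)+C\eta_l\sqrt{\omega(t_l)}+C\eta_l^2\le1+C\eta_l^2 .$$
From (3.5) and (3.9), we also obtain
$$|F_l|\le C\Big(1+\frac1k-|t_l|\Big)_+\Big(\frac1{1+k|t_l|}+|z|\Big).$$
Choose an absolute constant $D$ so large, and $z_0$ so small, that the last bound is at most $\frac12$ for $|t_l|>D/k$. For $|t_l|\ge1-D/k$, it is at most $\frac Ck\mathbb 1_{(-2,2)}(t_l)$.

Let $G_1(s)$ be $1$ for $|s|\le D/k$, $\frac12$ for $D/k<|s|<1-D/k$, and $0$ otherwise. For $k>2D$, this function satisfies the assumptions of Lemma 3.4. The estimates above combine to
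$$|F_l|\le(1+C\eta_l^2)\Big(G_1(t_l)+\frac Ck\mathbb 1_{(-2,2)}(t_l)\Big),\qquad l\notin T .$$

**Summation.** Since $\prod_l(1+C\eta_l^2)\le C$, the matrix entry is bounded by
$$C\prod_l\big(G_1(t_l)+\varepsilon_l\mathbb 1_{(-2,2)}(t_l)\big),$$
with $\varepsilon_l=C$ for $l\in T$ and $\varepsilon_l=C/k$ otherwise. This bound does not depend on $h$ or $h'$. By Lemma 3.4, all absolute row and column sums are at most $C^{|T|+1}(1+C/k)^n$. Schur's test proves the second claim. ∎

We now compare the terms in the expansion of $\prod_l(m+r)(\xi_l)$ with nonnegative quantities. For a separated measure $\mu=\sum_xa_x\delta_x$ on $\mathbb R^d$ and $S\subset\{1,\dots,d\}$, let
$$Q_S(z)=\int_{\mathbb R^d}|\widehat\mu(\xi)|^2\prod_{l\in S}r(\xi_l)\prod_{l\notin S}p_z(\xi_l)\,\mathrm d\xi .$$
Lemma 3.2 gives $Q_S(0)\ge0$. To obtain an exact constant, we need an error bound in terms of $Q_{\{i\}}(0)$, which can be arbitrarily small compared with $\sum_x|a_x|^2$.

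**Lemma 3.6.** For $d\ge2$ and $i\in S\subset\{1,\dots,d\}$,
$$|Q_S(z_*)-Q_S(0)|\le\frac{C^{|S|}\,\mathrm e^{Cd/k}}k\,Q_{\{i\}}(0).$$

*Proof.* A prime denotes omission of the $i$-th coordinate. Let $T=S\setminus\{i\}$ and
$$V(\xi')=\prod_{l\in T}r(\xi_l)\Big(\prod_{l\notin S}p_{z_*}(\xi_l)-\prod_{l\notin S}p(\xi_l)\Big).$$
We first show that all pair measures $u,v$ on $\mathbb R^{d-1}$ satisfy
$$\Big|\int\widehat u\,\overline{\widehat v}\,V\,\mathrm d\xi'\Big|\le\Lambda\,\|u\|_*\|v\|_*,\qquad\Lambda=\frac{C^{|S|}\mathrm e^{Cd/k}}k .\tag{3.10}$$
The integral in Lemma 3.5(2) is a polynomial in $z$, and $z_*\le z_0$ for large $k$. The Schwarz lemma thus gives (3.10) with $B$ in place of $r$. The missing factor $\prod_{l\in T}\Theta(\xi_l)$ is the Fourier transform of a measure of total variation at most $C^{|T|}$. Multiplying $\widehat u$ by it amounts to a superposition of translates of $u$. These are pair measures of the same norm, so (3.10) follows.

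Next, fix $g\in\{g_0,g_1\}$ and an integer $n\ge1$, and put $H(\xi_i)=(1-e(n\xi_i))\,\tilde g(\xi_i)$. For $s\in\mathbb R$, define
$$u_s=\sum_xa_x\,e(-kx_i/2)\,\big(g(s-x_i)-g(s-n-x_i)\big)\,\delta_{x'} .$$
Nodes whose $i$-th coordinates lie in a half-open interval of length $1$ must be separated by their other coordinates. Hence $u_s$ is a pair measure. Moreover,
$$\int\widehat{u_s}(\xi')\,e(\xi_is)\,\mathrm ds=H(\xi_i)\,\widehat\mu(\xi).$$
For $\beta(\xi_i)=\int e(\xi_it)\,\mathrm d\lambda(t)$, Plancherel's theorem in the $i$-th variable gives
$$\int|H\widehat\mu|^2\,\beta\,V\,\mathrm d\xi=\iint\Big(\int\widehat{u_s}\,\overline{\widehat{u_{s+t}}}\,V\,\mathrm d\xi'\Big)\mathrm ds\,\mathrm d\lambda(t).$$
By (3.10), the Cauchy–Schwarz inequality in $s$, and Plancherel's theorem again,
$$\Big|\int|H\widehat\mu|^2\beta V\,\mathrm d\xi\Big|\le\Lambda\|\beta\|_{\mathcal M}\int\|u_s\|_*^2\,\mathrm ds=\Lambda\|\beta\|_{\mathcal M}\int|H\widehat\mu|^2\prod_{l\ne i}p(\xi_l)\,\mathrm d\xi .\tag{3.11}$$

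The identities
$$\sin^2\pi\xi=\frac14|1-e(\xi)|^2,\qquad|\sin\pi\xi|=\frac2\pi\sum_{n\ge1}\frac{|1-e(n\xi)|^2}{4n^2-1}$$
show that $r_0$ and $r_1$ are sums of such functions $|H|^2$ with positive coefficients. So (3.11) also holds with $r_j$ in place of $|H|^2$. We take $\beta=\beta_j$ and add the two inequalities. The relations $r=\beta_0r_0+\beta_1r_1$ and $r_0+r_1\le Cr$ finish the proof. ∎

This leads to an Ingham inequality on the cube with a remainder term.

**Theorem 3.7.** There are absolute constants $C_0,c>0$ such that the following holds. Let $d\ge2$ and let $k\ge C_0d/\log d$ be an integer. Every separated measure $\mu=\sum_{x\in X}a_x\delta_x$ on $\mathbb R^d$ satisfies
$$\int_{\mathbb R^d}|\widehat\mu|^2\prod_{l=1}^dw(\xi_l)\,\mathrm d\xi\ge(k-1)^d\sum_{x\in X}|a_x|^2\Big(1+\frac c{k^2}\sum_{i=1}^d\omega\big(\operatorname{dist}(x+\mathbf e_i,X)\big)\Big).\tag{3.12}$$
In particular,
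$$\int_{[0,k]^d}\Big|\sum_{x\in X}a_x\,e(\xi\cdot x)\Big|^2\mathrm d\xi\ge(k-1)^d\sum_{x\in X}|a_x|^2 .$$

*Proof.* We have $w/(k-1)=p_{z_*}+z_*r$. Hence the left side of (3.12) equals
$$(k-1)^d\sum_Sz_*^{|S|}\,Q_S(z_*).$$
By (2.1), Lemma 3.3 and the separation of $X$, we have $Q_\emptyset(z_*)=\sum_x|a_x|^2$.

For nonempty $S$, we apply Lemma 3.6 and discard the terms $Q_S(0)\ge0$ with $|S|\ge2$. Since $\sum_{S\ni i}(Cz_*)^{|S|}=Cz_*(1+Cz_*)^{d-1}$, there is an absolute constant $C_1$ with
$$\sum_{S\ne\emptyset}z_*^{|S|}Q_S(z_*)\ge z_*\Big(1-\frac{C_1\mathrm e^{C_1d/k}}k\Big)\sum_{i=1}^dQ_{\{i\}}(0).\tag{3.13}$$
If $C_0\ge2C_1$, then $\mathrm e^{C_1d/k}\le\sqrt d$ and $k\ge C_0\sqrt d$. The bracket is then at least $\frac12$. Enlarging $C_0$ also ensures that $k$ is as large as the lemmas require.

Finally, $(e(\xi_i)-1)\widehat\mu$ is the transform of a pair measure whose two parts are supported on $X+\mathbf e_i$ and $X$, with coefficients of modulus $|a_x|$. Lemma 3.2(3) and Lemma 3.5(1) give
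$$Q_{\{i\}}(0)\ge\frac ck\sum_x|a_x|^2\,\omega\big(\operatorname{dist}(x+\mathbf e_i,X)\big).$$
This proves (3.12). The last claim follows from $0\le w\le\mathbb 1_{(0,k)}$, after absorbing the centering phases into the coefficients. ∎

**Theorem 3.8.** Let $d\ge2$, let $C_0$ be the constant from Theorem 3.7, and let $k$ be an integer with
$$\frac{C_0\,d}{\log d}\le k\le q(N+1).$$
Then
$$\sigma_{\min}(A)\ge\Big((N+1)\Big(1-\frac1k\Big)\Big)^{d/2}.$$
Equality holds if and only if $L=(N+1)/k$ is an integer and $\Omega$ is a translate of $\frac1L\{0,\dots,L-1\}^d$.

*Proof.* Let $q_0=k/(N+1)$, so that $q_0\le q\le\frac12$. Take a unit vector $a$ with $\|A^\top a\|_2=\sigma_{\min}(A)$, and let $\Omega'=\{t_j:a_j\ne0\}$. For $R\in\mathbb N$ and representatives $t_j\in[0,1)^d$, the set
$$X_R=\big\{(t_j+n)/q_0:\ t_j\in\Omega',\ n\in\{0,\dots,R-1\}^d\big\}$$
is separated. Let $\mu_R$ have the coefficient $a_j\,e((\frac k2-q_0)\mathbf 1\cdot x)$ at $x=(t_j+n)/q_0$. For $v\in\mathbb R^d$, we then have
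$$\widehat{\mu_R}\big(q_0(v+\mathbf 1)\big)=f(v)\sum_{n\in\{0,\dots,R-1\}^d}e(v\cdot n),\qquad f(v)=\sum_ja_j\,e(v\cdot t_j).$$
The weight $w$ is continuous and compactly supported. Fejér's theorem therefore gives
$$\lim_{R\to\infty}R^{-d}\int|\widehat{\mu_R}|^2\prod_lw(\xi_l)\,\mathrm d\xi=q_0^d\sum_{\nu\in\mathbb Z^d}|f(\nu)|^2\prod_lw\big(q_0(\nu_l+1)\big)\le q_0^d\,\sigma_{\min}^2(A).$$
The inequality holds because $0<q_0(\nu_l+1)<k$ means $0\le\nu_l\le N-1$.

With the periodic distance on $\mathbb T^d$, we have
$$\operatorname{dist}(x+\mathbf e_i,X_R)\ge q_0^{-1}\operatorname{dist}(t_j+q_0\mathbf e_i,\Omega').$$
So (3.12) implies
$$\sigma_{\min}^2(A)\ge\Big(\frac{k-1}{q_0}\Big)^d\Big(1+\frac c{k^2}\sum_{j,i}|a_j|^2\,\omega\big(q_0^{-1}\operatorname{dist}(t_j+q_0\mathbf e_i,\Omega')\big)\Big).$$
Since $(k-1)/q_0=(N+1)(1-1/k)$, this proves the bound.

If equality holds, then $\Omega'$ is invariant under each shift by $q_0\mathbf e_i$. Hence $q_0$ generates a finite subgroup of $\mathbb T$ with separation at least $q_0$. This forces $q_0=1/L$ for an integer $L$, and $\Omega'$ contains a translate of the grid. Every point of $\mathbb T^d$ lies within $q_0/2$ of this grid in the maximum norm, so $\Omega$ has no further nodes.

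Conversely, if $N=kL-1$, then the grid has $\sigma_{\min}^2(A)=(L(k-1))^d$ by Theorem 2.1(3). ∎

**Remark 3.9.** Under the assumptions of Theorem 3.8, Theorem 2.1(2) yields
$$\operatorname{cond}(A)=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}\le\Big(\frac{k+1}{k-1}\Big)^{d/2}.$$

## 4 Further results

Theorem 3.8 determines how far the bounds of [8, 10] for linear scaling can be improved in high dimensions.

**Corollary 4.1.** For fixed $\beta>0$,
$$\lim_{d\to\infty}\ \inf\big\{N^{-d/2}\sigma_{\min}(A):\ N\in\mathbb N,\ \Omega\subset\mathbb T^d,\ qN\ge\beta d\big\}=\mathrm e^{-1/(2\beta)} .$$

*Proof.* For large $d$, Theorem 3.8 applies with $k=\lfloor\beta d\rfloor$. The infimum is then at least $(1-1/k)^{d/2}$.

For the upper bound, take the grid of width $1/L$ and $N=(k+2)L-1$. Then $qN>\beta d$. By Theorem 2.1(3), $N^{-d/2}\sigma_{\min}(A)$ tends to $(1-1/(k+2))^{d/2}$ as $L\to\infty$. Both bounds tend to $\mathrm e^{-1/(2\beta)}$. ∎

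**Remark 4.2.** For $\beta=4$, the limit is $\mathrm e^{-1/8}=0.882\ldots$. The constant $0.9$ stated in the March 2021 version of [8, Thm. 4.2] is therefore slightly too large. This is already visible for $d=2$. The grid of width $1/11$ with $N=98$ has $qN>8$, but $\sigma_{\min}(A)=88<0.9\cdot98$.

The usual way to prove an Ingham inequality is to integrate $|\widehat\mu|^2$ against one band-limited minorant $F$ of the cube. The resulting constant is $\int F$. This cannot give Theorem 3.7. For $k=2$, the obstruction is due to Carruth, Gonçalves and Kelly [2, Thm. 4], and we adapt their argument.

**Proposition 4.3.** Let $d,k\ge2$ be integers. Let $F\colon\mathbb R^d\to\mathbb R$ be continuous and integrable, with Fourier transform supported in $[-1,1]^d$. If $F\le\mathbb 1_{[0,k]^d}$, then $\int F<(k-1)^d$.

*Proof.* By the Plancherel–Pólya inequality, the restrictions of $F$ to lines parallel to the axes are integrable and band-limited. Poisson summation applies to them and to $F$.

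By continuity, $F\le0$ outside $(0,k)^d$. Thus
$$\int F=\sum_{n\in\mathbb Z^d}F(n)\le(k-1)^d .$$
Suppose that equality holds. Then $F$ equals $1$ on $\{1,\dots,k-1\}^d$ and vanishes at all other integer points. Set $f(x,y)=F(x,y,1,\dots,1)$.

Let $n\in\{0,k\}$. The function $f(n,\cdot)$ is nonpositive and vanishes on $\mathbb Z$. Its integral is therefore zero, so it vanishes identically. For $y<0$, the nonpositive function $f(\cdot,y)$ thus has a maximum at $n$, which gives $\partial_1f(n,y)=0$. By analyticity, this holds for all $y$.

Every other integer is a local maximum of $f(\cdot,1)$. So the derivative of $f(\cdot,1)$ vanishes on all of $\mathbb Z$. The interpolation formula [13, Thm. 9], which recovers an integrable function with spectrum in $[-1,1]$ from its values and derivatives on $\mathbb Z$, gives
$$f(x,1)=\frac{\sin^2\pi x}{\pi^2}\sum_{n=1}^{k-1}\frac1{(x-n)^2}.$$
This is positive at $x=-\frac12$, a contradiction. ∎

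We do not know whether Theorem 3.8 holds for $k$ of order $\log d$. The restriction $k\ge C_0d/\log d$ comes from the factor $\mathrm e^{C_1d/k}/k$ in (3.13). The univariate bound $N+1-1/q$ does not carry over to all separations. For the five nodes $(j/5,2j/5)\in\mathbb T^2$ of Shannon's pentagon construction [12] and $N=2$, we have $N+1-1/q=\frac12$, while $A$ has five rows and only four columns.

## References

[1] C. Aubel and H. Bölcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. *Appl. Comput. Harmon. Anal.* 47, 2019.

[2] J. Carruth, F. Gonçalves and M. Kelly. The Beurling–Selberg box minorant problem. arXiv:1702.04579, version of February 2017.

[3] N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670, 2026.

[4] B. Diederichs. Well-posedness of sparse frequency estimation. arXiv:1905.08005, 2019.

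[5] J. Gabet, M. Ferreira Da Costa and K. Lee. Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling–Selberg approximation. arXiv:2611.18900, 2026.

[6] M. Hockmann and S. Kunis. Sparse super resolution is Lipschitz continuous. arXiv:2108.11925, 2021.

[7] S. Kunis, H. M. Möller, T. Peter and U. von der Ohe. Prony's method under an almost sharp multivariate Ingham inequality. arXiv:1705.11017, 2017.

[8] S. Kunis, D. Nagel and A. Strotmann. Multivariate Vandermonde matrices with separated nodes on the unit circle are stable. arXiv:2103.08167, 2021.

[9] S. Kunis and D. Potts. Stability results for scattered data interpolation by trigonometric polynomials. *SIAM J. Sci. Comput.* 29:1403–1419, 2007.

[10] W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313, 2024.

[11] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *Proc. 47th ACM Symposium on Theory of Computing*, 821–830, 2015.

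[12] C. E. Shannon. The zero error capacity of a noisy channel. *IRE Trans. Inform. Theory* 2:8–19, 1956.

[13] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12:183–216, 1985.
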